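# Robust feedback triangularisation of multi-input switched systems via approximate eigenvector exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete-time switched system has a common quadratic Lyapunov function (CQLF) if mode-dependent feedback makes its subsystem matrices stable and simultaneously triangular. For controllable single-input subsystems, Haimovich and Braslavsky gave an iterative design that approximates this structure and yields a CQLF whenever the data lie in an unspecified neighbourhood of a system for which the structure is attainable. Using new algorithms, we remove the single-input and controllability assumptions and make the neighbourhood explicit. Given a stability margin and bounds on the gains and closed-loop norms of the unknown exact design, our main algorithm reaches accuracy $\epsilon$ within a radius of order $\epsilon^n$, where $n$ is the state dimension. This radius is optimal up to multiplying $\epsilon$ by a polynomial in $n$ and the number of subsystems. For a fixed number of subsystems, the algorithm needs polynomially many Hermitian eigenvalue computations. When the numbers of subsystems and inputs are unrestricted, the problem is NP-hard. Real gains can be obtained, with a square-root loss in the structural accuracy. A second algorithm, with non-explicit constants, returns possibly complex gains close to those of an exact design, for any number of inputs.

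## 1 Introduction

Let a discrete-time switched system (DTSS) be given by

$$x(t+1)=A_{i(t)}x(t)+B_{i(t)}u(t),\qquad i(t)\in\underline N:=\{1,\dots,N\},\tag{1}$$

with data $\mathcal Z=\{(A_i,B_i):i\in\underline N\}$, where $A_i$ is $n\times n$ and $B_i$ is $n\times m_i$. Switching is arbitrary. The controller observes $i(t)$ and applies $u(t)=K_{i(t)}x(t)$, so the closed-loop matrices are

$$A_i^{\rm cl}=A_i+B_iK_i.\tag{2}$$

Gains that give the closed loop a common quadratic Lyapunov function (CQLF) can be found from linear matrix inequalities (LMIs) whenever they exist; see for example [1]. The LMIs impose no structure on the closed loop. A structural alternative is to make the matrices (2) stable and simultaneously triangularisable or, equivalently, stable generators of a solvable Lie algebra [2, 3]. Data for which this is possible are called SLASF (Solvable Lie Algebra with Stability by Feedback). Small perturbations can destroy this property, which leads to the following problem.

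**Problem 1.** Given data $\mathcal Z$ near an unknown SLASF set $\hat{\mathcal Z}$, compute gains for which the closed loop admits a CQLF, together with a basis in which all closed-loop matrices are nearly triangular.

Haimovich, Braslavsky and Felicioni [4] solved the exact problem by repeatedly assigning a common eigenvector and deflating it. Haimovich and Braslavsky [5, Theorem 3] then solved Problem 1 for controllable single-input subsystems. Their theorem is the one we improve. Its neighbourhood comes from compactness arguments and depends on $\hat{\mathcal Z}$ in an unspecified way. Each step of its algorithm requires the global minimum of a nonconvex function of a state vector. The proof also relies on assignable eigenvectors staying away from $\operatorname{Im}B_i$, which fails with two inputs: the controllable system $x_1^+=u_1$, $x_2^+=u_2$, $x_3^+=x_2$ has the eigenvector $e_1\in\operatorname{Im}B$. Two questions are left open in [5]: the extension to several inputs, and whether a SLASF set lies near given data.

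Later work showed that the exact property is generic when the inputs are numerous enough [6, 7]. Robust Lie-algebraic stability criteria for systems without inputs appear in [8]. Feedback rectification [9] asks for a common eigenvector basis, and Gernandt, Schmitz, Honecker and Worthmann [10] recently introduced an approximate version with prescribed poles. Their exact characterisation is nonconvex in the basis, and their sufficient LMI depends on a reference basis chosen by the user. To our knowledge, no earlier design is guaranteed to solve Problem 1 near every multi-input SLASF set.

This paper makes three contributions.

1. Theorem 1 solves Problem 1 for any numbers of inputs, without controllability or rank assumptions. Its radius is explicit and depends on $\hat{\mathcal Z}$ only through the dimensions, a stability margin and two norm bounds. For fixed $N$, the algorithm reduces to polynomially many eigenvalue problems. Proposition 1 supplies real gains for real data.
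2. Theorem 2 extends to every SLASF set the further conclusion of [5] that the computed closed loop is near an exact closed loop of $\hat{\mathcal Z}$ itself. It uses a second algorithm, and its constants are not explicit.
3. Examples show that the radius in Theorem 1 has the optimal form, and that, with unrestricted inputs, a cost polynomial in $N$ as well is impossible unless P = NP.

The main change from [5] is that an approximate eigenvector is exchanged into a basis instead of being deflated. That basis then defines the norm in which the next residual is measured. The exchange rule is the determinant-doubling rule used for barycentric spanners by Awerbuch and Kleinberg [11]. The output is an approximate rectification in essentially the sense of [10], with the poles found by the algorithm. The subspace recursion behind Theorem 2 reduces, when all eigenvalues are zero, to the one used for fixed-time stabilisation in [12].

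Section 2 describes the algorithms and Section 3 states the results. Section 4 contains the examples and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** As in [5, Theorem 3], matrices are complex unless declared real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for the coordinate vectors and $j=\sqrt{-1}$. The range of $M$ is $\operatorname{Im}M$, and $\Re$, $\Im$ denote entrywise real and imaginary parts. For $0<\gamma\le1$, let $\mathbb D_\gamma=\{\lambda\in\mathbb C:|\lambda|\le1-\gamma\}$. The distance between two data sets is
$$d(\mathcal Z,\mathcal Z')=\max_i\max\{\|A_i-A_i'\|,\|B_i-B_i'\|\}.$$

## 2 Feedback Control Design

The starting point is a known stability criterion; see [5, Lemma 1], and [2, 3] for continuous time.

**Lemma 1.** Finitely many simultaneously triangularisable matrices of spectral radius less than one admit a CQLF.

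Indeed, scaling the triangularising basis vectors by $1,\kappa,\dots,\kappa^{n-1}$, with $\kappa$ small, makes all the matrices nearly diagonal. Our main algorithm searches directly for a basis with this effect. It therefore has to choose the lengths of the vectors as well as their directions.

### 2.1 The algorithms

A *candidate* $\xi=(v,\{\lambda_i\},\{u_i\})$ consists of $v\in\mathbb C^n$ and, for each $i\in\underline N$, $\lambda_i\in\mathbb C$ and $u_i\in\mathbb C^{m_i}$. Given $R>0$ and an $n\times n$ weight $S$, its residuals and cost are

$$r_i(\xi)=(A_i-\lambda_iI)v+B_iu_i,\tag{3}$$

$$J_S(\xi)=\|v\|^2+\frac1{NR^2}\sum_i\|u_i\|^2+\sum_i\|Sr_i(\xi)\|^2.\tag{4}$$

Both algorithms call a common eigenvector assignment procedure, which replaces the one of the same name in [5].

**Procedure CEA$(Q,S,\Lambda)$.** Return any candidate that maximises $\|Qv\|$ subject to $J_S(\xi)\le1$ and $\lambda_i\in\Lambda$ for all $i$.

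The first algorithm takes parameters $0<\gamma\le1$, $L\ge1$, $R>0$ and $0<\epsilon\le1$, and uses

$$c=32n^2\sqrt N,\qquad \sigma=\Big(\frac{\epsilon}{cL}\Big)^n,\qquad \tau=\frac{\epsilon}{4n^{3/2}},\qquad h=\frac{2\epsilon}{c}.\tag{5}$$

Let $\Lambda_h\subset\mathbb D_\gamma$ be a set of at most $(2c/\epsilon)^2$ points such that each point of $\mathbb D_\gamma$ is within $h$ of one of them. By comparison of areas, any maximal $h$-separated subset will do.

**Algorithm 1 (approximate eigenvector exchange).**

1. Set $T=\sigma I$. Start a list with the columns of $T$, which are called *seeds*.
2. Call CEA$(T^{-1},\tau^{-1}T^{-1},\Lambda_h)$. Add the returned vector to the list, and store its $\lambda_i$ and $u_i$ with it.
3. If, for some listed vector $y$ and some $k$, the $k$-th entry of $T^{-1}y$ has modulus greater than $2$, replace column $k$ of $T$ by $y$ and go to step 2.
4. If a seed is still a column of $T$, report failure. Otherwise, let $Y_i$ have as its columns the inputs $u_i$ stored with the columns of $T$, and let $D_i$ be the diagonal matrix of the corresponding $\lambda_i$. Return $T$, $K_i=Y_iT^{-1}$ and $D_i$.

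The second algorithm takes parameters $\gamma$, $\mu>0$ and $\theta>0$, and uses $R=1$. In each round it collects all sufficiently independent approximate eigenvectors before deflating any of them. Here $\Pi$ always denotes the orthogonal projector onto $(\operatorname{Im}T)^\perp$ for the current $T$.

**Algorithm 2 (deflation by subspaces).** Start with an empty matrix $T$ and $\eta_0=0$. For $\ell=1,\dots,n$:

1. Set $S=\Pi/\sqrt{\mu+\eta_{\ell-1}}$, and keep $S$ fixed during this round.
2. Call CEA$(\Pi,S,\mathbb D_\gamma)$. If $\|\Pi v\|>\theta$, append $v$ to $T$, store its $\lambda_i$ and $u_i$, and repeat this step. Otherwise set $\eta_\ell=\|\Pi v\|$ and end the round.

If $T$ ends with $n$ columns, return $T$ and $K_i=Y_iT^{-1}$, with $Y_i$ as in Algorithm 1. Otherwise report failure.

### 2.2 Approximate common eigenvector assignment

Procedure CEA makes no decision about the rank of $B_i$, and does not keep $v$ away from $\operatorname{Im}B_i$.

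**Lemma 2.** Let $\Lambda$ be nonempty and compact.

i) The maximum $\nu$ in Procedure CEA is attained. Every candidate with all $\lambda_i\in\Lambda$ satisfies $\|Qv\|\le\nu\sqrt{J_S(\xi)}$.

ii) If $\Lambda$ is finite, the procedure reduces to $|\Lambda|^N$ Hermitian eigenvalue problems of order $n$.

*Proof.* The feasible set is nonempty and compact. For fixed $\lambda_i$, the cost is a positive definite quadratic form in $(v,u_1,\dots,u_N)$, so i) follows by scaling. Minimising (4) over the $u_i$ is a regularised least-squares problem with value $v^*Hv$, where

$$H=I+\sum_i(A_i-\lambda_iI)^*S^*\big(I+NR^2SB_iB_i^*S^*\big)^{-1}S(A_i-\lambda_iI).$$

The maximum of $\|Qv\|^2$ on $v^*Hv\le1$ is the largest eigenvalue of the pencil $(Q^*Q,H)$. A Cholesky factorisation of $H$ turns this into a Hermitian eigenvalue problem. There is one such problem for each point of $\Lambda^N$. ∎

## 3 Main Results

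We add two norm bounds to the terminology of [5].

**Definition 1.** Gains $\hat K_i$ are *$\gamma$-compatible* with $\hat{\mathcal Z}$ if the matrices $\hat A_i^{\rm cl}=\hat A_i+\hat B_i\hat K_i$ are simultaneously triangularisable and have their eigenvalues in $\mathbb D_\gamma$. If such gains exist, $\hat{\mathcal Z}$ is *$\gamma$-SLASF*. It is *$(\gamma,L,R)$-SLASF* if they can be chosen with $\|\hat A_i^{\rm cl}\|\le L$ and $\|\hat K_i\|\le R$ for all $i$.

Every SLASF set is $(\gamma,L,R)$-SLASF for all small enough $\gamma$ and large enough $L$ and $R$. The next definition is a variant of [10, Definition 2].

**Definition 2.** For a given $\gamma$, the triple $(T,\{K_i\},\{D_i\})$ is an *$\epsilon$-certificate* for $\mathcal Z$ if $T$ is invertible, each $D_i$ is diagonal with diagonal entries in $\mathbb D_\gamma$, and

$$T^{-1}(A_i+B_iK_i)T=D_i+E_i,\qquad\|E_i\|_F\le\epsilon,\qquad i\in\underline N.\tag{6}$$

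A certificate gives both properties asked for in Problem 1, with bounds that do not involve the condition number of $T$.

**Lemma 3.** Let $(T,\{K_i\},\{D_i\})$ be an $\epsilon$-certificate for $\mathcal Z$.

i) $\|T^{-1}A_i^{\rm cl}T\|\le1-\gamma+\epsilon$. Hence $\|T^{-1}x\|^2$ is a CQLF if $\epsilon<\gamma$.

ii) There are a unitary $U$ and matrices $\tilde A_i$ with $\|\tilde A_i-A_i\|\le n2^{n-1}\epsilon$ such that each $U^*(\tilde A_i+B_iK_i)U$ is upper triangular and has the eigenvalues of $D_i$.

*Proof.* Part i) is the triangle inequality. For ii), apply QR factorisation with column pivoting [13] to $T$, and permute $D_i$ and $E_i$ accordingly. This gives $T=U\Gamma W$. Here $\Gamma$ is diagonal with positive nonincreasing entries, and $W$ is unit upper triangular with entries of modulus at most one. Thus $\|W\|\le n$. Back substitution gives $|(W^{-1})_{kl}|\le2^{l-k-1}$ for $k<l$. All absolute row and column sums of $W^{-1}$ are therefore at most $2^{n-1}$, and so is $\|W^{-1}\|$. Now

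$$U^*A_i^{\rm cl}U=\Gamma WD_iW^{-1}\Gamma^{-1}+\Gamma(WE_iW^{-1})\Gamma^{-1}.$$

The first term is upper triangular with diagonal $D_i$. Let $F_i$ be the part of the second term on and below the diagonal. Conjugation by $\Gamma$ multiplies entry $(k,l)$ by $\Gamma_{kk}/\Gamma_{ll}$, which is at most one for $k\ge l$. Hence $\|F_i\|_F\le\|WE_iW^{-1}\|_F\le n2^{n-1}\epsilon$. Take $\tilde A_i=A_i-UF_iU^*$. ∎

We can now state the main theorem. It is proved in Appendix A.1.

**Theorem 1.** Let $0<\gamma\le1$, $L\ge1$, $R>0$ and $0<\epsilon\le1$, and put

$$\delta^\star=\frac{L}{1+R}\Big(\frac{\epsilon}{cL}\Big)^n,\qquad c=32n^2\sqrt N.\tag{7}$$

i) On any data $\mathcal Z$, Algorithm 1 stops after at most $1+n^2\log_2(cL/\epsilon)$ calls of Procedure CEA. Each call requires at most $(2c/\epsilon)^{2N}$ Hermitian eigenvalue problems of order $n$. If the algorithm succeeds, its output is an $\epsilon/2$-certificate for $\mathcal Z$.

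ii) Suppose that $d(\mathcal Z,\hat{\mathcal Z})\le\delta^\star$ for some $(\gamma,L,R)$-SLASF set $\hat{\mathcal Z}$. Then the algorithm succeeds, and its output is an $\epsilon$-certificate for every $\mathcal Z'$ with $d(\mathcal Z',\mathcal Z)\le\delta^\star$. Moreover,
$$\|K_i\|\le12n\sqrt N\,R\,(cL/\epsilon)^{n-1}.$$

When $\epsilon<\gamma$, one set of gains and one CQLF thus serve the whole ball around the data, which contains the unknown $\hat{\mathcal Z}$. By Lemma 3, each of these closed loops is within $n2^{n-1}\epsilon$ of a stable, simultaneously triangularisable family.

**Remark 1.** Theorem 1 also gives an approximate answer to the second question in [5]. Failure proves that no $(\gamma,L,R)$-SLASF set lies within $\delta^\star$ of the data. Success produces a $\gamma$-SLASF set within $n2^{n-1}\epsilon$ of the data, namely $\{(\tilde A_i,B_i)\}$ from Lemma 3.

Under the hypotheses of [5], the computed gains are also close to exact gains for $\hat{\mathcal Z}$. We use the Łojasiewicz inequality [14, Section 2.6]: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.

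**Corollary 1.** Let $\hat{\mathcal Z}$ be $(\gamma,L,R)$-SLASF with controllable single-input subsystems. There are $C,\alpha>0$ such that, whenever $0<\epsilon\le1$ and $d(\mathcal Z,\hat{\mathcal Z})\le\delta^\star$, the gains from Algorithm 1 are within $C\epsilon^\alpha$ of gains that are $\gamma$-compatible with $\hat{\mathcal Z}$.

*Proof.* For a controllable single-input pair, the map from gain to closed-loop characteristic polynomial is an affine bijection. Hence the set $\Omega$ of gain tuples for which every $\hat A_i+\hat B_iK_i$ has spectral radius at most $2$ is compact. It is also semialgebraic.

Let $\mathcal T$ be the set of simultaneously triangularisable tuples with eigenvalues in $\mathbb D_\gamma$. It is semialgebraic, and it is closed because the triangularising matrix can be taken unitary. On $\Omega$, let $f(K)$ be the distance from $(\hat A_i+\hat B_iK_i)_i$ to $\mathcal T$, and let $g(K)$ be the distance from $K$ to the $\gamma$-compatible gains. Then $g\le Cf^\alpha$. Theorem 1 with $\mathcal Z'=\hat{\mathcal Z}$ and Lemma 3 show that the computed gains lie in $\Omega$ and satisfy $f(K)\le n2^{n-1}\epsilon$. ∎

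For real data one wants real gains. The following result is proved in Appendix A.2.

**Proposition 1.** In the situation of Theorem 1 ii), let $\mathcal Z$ be real. The following hold simultaneously for all real $\mathcal Z'$ with $d(\mathcal Z',\mathcal Z)\le\delta^\star$.

i) Let $P=TT^*$. With the real gains $\Re(K_iP)(\Re P)^{-1}$, every closed-loop matrix has norm at most $1-\gamma+\epsilon$ with respect to the quadratic form $x^T(\Re P)^{-1}x$.

ii) The output can be converted into a $5n\sqrt\epsilon$-certificate with real gains, using $O(n^2\epsilon^{-1}\log(cL/\epsilon))$ column exchanges and phase changes.

The gain bound in Theorem 1 grows as $\epsilon\to0$. Outside the setting of Corollary 1, bounded eigenvalues do not force bounded gains. Algorithm 2 keeps the gains bounded, and yields both conclusions of [5, Theorem 3] for arbitrary inputs.

**Theorem 2.** Let $\hat{\mathcal Z}$ be $\gamma$-SLASF. There is $\theta^\star>0$ such that, for each $0<\theta<\theta^\star$, there are $\mu_0,C,\alpha>0$ with the following property. If $0<\mu\le\mu_0$ and $d(\mathcal Z,\hat{\mathcal Z})\le\mu$, then Algorithm 2 succeeds after at most $2n$ calls of Procedure CEA, and:

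i) there are gains $\hat K_i$, $\gamma$-compatible with $\hat{\mathcal Z}$, such that $\|K_i-\hat K_i\|\le C\mu^\alpha$ and $\|A_i^{\rm cl}-\hat A_i^{\rm cl}\|\le C\mu^\alpha$;

ii) the matrices $A_i^{\rm cl}$ admit a CQLF.

The proof is in Appendix A.3. The constants depend on $\hat{\mathcal Z}$. As in [5], each call is a nonconvex optimisation, and we claim no bound on its cost. Unlike the algorithm of [5], both of ours take an accuracy parameter as input.

## 4 Examples

The following analytical examples show the limits on any improvement of Theorem 1. We write $\Sigma$ for the upper shift matrix.

### 4.1 The radius has the optimal form

Let $L\ge2$, $\delta>0$ and $M=(1-\gamma)I+(L-1)\Sigma$. For every $i$, take

$$\hat A_i=M+\delta R\,e_ne_1^T,\qquad\hat B_i=\delta e_n,\qquad\hat K_i=-Re_1^T.$$

Then $\hat A_i^{\rm cl}=M$, so $\hat{\mathcal Z}$ is $(\gamma,L,R)$-SLASF. Its subsystems are single-input and controllable. The data $A_i=\hat A_i+\delta e_ne_1^T$, $B_i=0$ are at distance $\delta$ from it. Whatever the gains, their closed loop has the eigenvalue

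$$1-\gamma+\big(\delta(1+R)(L-1)^{n-1}\big)^{1/n}.$$

Let $\delta$ be given by (7) with $c$ replaced by $1/2$. Since $L-1\ge L/2$, this eigenvalue exceeds $1-\gamma+\epsilon$. No $\epsilon$-certificate exists, and for $\epsilon=\gamma$ the system cannot be stabilised at all. Thus, for $L\ge2$, no algorithm can improve (7) by more than replacing $c$ with $1/2$.

### 4.2 Uniform controllability gains at most one power

The preceding example has a small input matrix. Now let $n\ge3$, $p=n-1$, and let $M=(1-\gamma)I+\Sigma+\delta e_pe_1^T$ have order $p$. Consider

$$A_1=\begin{bmatrix}M&0\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}e_p\\1\end{bmatrix},\qquad A_2=\begin{bmatrix}M&-Me_p\\0&0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix}.$$

Both pairs are controllable at $\gamma=\delta=0$, and hence uniformly so for small $\gamma$ and $\delta$. The data are at distance $\delta$ from those with $\delta=0$, which are $(\gamma,3,1)$-SLASF with zero gains.

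Applying subsystem 1 and then subsystem 2 multiplies the vector of the first $p$ states by $M^2$, whatever the inputs. For $\delta=\gamma^{n-1}$, the matrix $M$ has the eigenvalue $1$, so no controller stabilises the system. Even for uniformly controllable single-input systems, the radius of order $\gamma^n$ that Theorem 1 gives with $\epsilon=\gamma/2$ cannot be raised beyond $\gamma^{n-1}$.

### 4.3 Many subsystems make the problem NP-hard

**Proposition 2.** When $n$, $N$ and the $m_i$ are unrestricted, deciding whether rational data are SLASF is NP-hard. Unless P = NP, no algorithm running in time polynomial in the input length and $1/\epsilon$ returns an $\epsilon$-certificate, with rational real and imaginary parts, for all rational $(1/2,2n,2n)$-SLASF data.

*Proof.* Given triples of indices in $\{1,\dots,p\}$, it is NP-complete to decide whether there are signs $\chi_1,\dots,\chi_p\in\{\pm1\}$ that are constant on none of the triples [15, problem SP4]. Take $n=p+1$, with states $x_0,\dots,x_p$. Introduce one subsystem for each index $k$ and one for each triple $(k_1,k_2,k_3)$:

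$$\text{index: }\ x_0^+=\tfrac12x_k,\quad x_k^+=\tfrac12x_0;\qquad\quad\text{triple: }\ x_0^+=\tfrac12(x_{k_1}+x_{k_2}+x_{k_3}).$$

In each subsystem, every remaining state has its own input, $x_l^+=u_l$.

Suppose that suitable signs exist. Use the feedback $u_l=\chi_lx_0^+$ and the coordinates $x_0$ and $y_l=x_l-\chi_lx_0$. Then $y_l^+=0$ for each actuated state, and $y_k^+=-\chi_ky_k/2$ in subsystem $k$. In every subsystem, $x_0^+$ is $\pm x_0/2$ plus a combination of the $y_l$. The closed loops are therefore triangular with eigenvalues in $\{0,\pm1/2\}$. In the original coordinates, all rows of the gains and closed-loop matrices have norm at most $3/2$. Hence the data are $(1/2,2n,2n)$-SLASF.

Conversely, suppose that a candidate with vector $x$ has $\|x\|_\infty=1$, all $|\lambda_i|\le1$ and all $\|r_i\|_\infty\le1/20$. Eliminating the eigenvalue from the two unactuated equations of subsystem $k$ gives $|x_k^2-x_0^2|\le1/5$. Thus $|x_0|^2\ge4/5$. One of $|x_k\pm x_0|$ is at least $|x_0|$, so for some sign $\chi_k$,

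$$|x_k-\chi_kx_0|\le\frac1{5|x_0|}\le\frac{|x_0|}4.$$

If these signs were constant on a triple, its residual would be at least $(\frac32-1-\frac38)|x_0|>\frac1{20}$. So the signs solve the instance.

Such a candidate exists if the data are SLASF: take a common closed-loop eigenvector. One also exists if there is a $1/(20n)$-certificate. Take the column of $T$ with the largest $\infty$-norm, say column $k$, and scale $T$ to make that norm one. Its residuals satisfy $\|TE_ie_k\|_\infty\le\sqrt n\,\|E_i\|_F\le1/20$. Certificates can be checked in polynomial time, so both claims follow. ∎

## 5 Conclusions

Approximate triangularisation by feedback is possible near every SLASF set, whatever the numbers of inputs and without controllability. Given a stability margin and two norm bounds, eigenvector exchange achieves it within an explicit radius of optimal form. The cost is polynomial in $n$ and $1/\epsilon$ when the number of subsystems is fixed.

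Our analysis assumes exact arithmetic. The basis $T$ may be badly scaled, and we have not studied floating-point behaviour. We do not know whether one efficient algorithm can combine the radius of Theorem 1 with the bounded gains of Theorem 2. Nor do we know whether the cost can be polynomial in $N$ when the numbers of inputs are bounded.

## A Appendix

### A.1 Proof of Theorem 1

Put $g=cL/\epsilon$. Then $g\ge32n^2$, $\sigma=g^{-n}$ and $(1+R)\delta^\star=L\sigma$.

#### A.1.1 Proof of Theorem 1 i)

Every listed vector has norm at most one, so $|\det T|\le1$ throughout. Initially $|\det T|=\sigma^n$. By Cramer's rule, each exchange more than doubles $|\det T|$. Hence $T$ stays invertible, and there are at most $n\log_2(1/\sigma)=n^2\log_2g$ exchanges. Every call except the last is followed by an exchange. Lemma 2 gives the cost of a call.

From now on, $T$ is the final matrix. Suppose that the algorithm succeeds. Column $k$ of $T$ comes from a candidate $\xi_k$, computed when the basis was some matrix $T_k$. By (4), $\|T_k^{-1}r_i(\xi_k)\|\le\tau$.

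The columns of $T_k$ are in the list. By the stopping rule, all entries of $T^{-1}T_k$ have modulus at most $2$, so $\|T^{-1}T_k\|\le2n$. Column $k$ of $E_i=T^{-1}A_i^{\rm cl}T-D_i$ is $T^{-1}r_i(\xi_k)$, and thus has norm at most $2n\tau$. Therefore $\|E_i\|_F\le2n^{3/2}\tau=\epsilon/2$.

#### A.1.2 Proof of Theorem 1 ii)

**Claim 1.** When the loop ends, $\|T^{-1}\|_F\le12\sqrt n\,g^{n-1}$.

*Proof.* The last call used the final $T$ and returned a vector whose coordinates in the basis $T$ have modulus at most $2$. By Lemma 2 i), every candidate with eigenvalues in $\Lambda_h$ satisfies

$$\|T^{-1}v\|\le2\sqrt n\,\sqrt{J_S(\xi)},\qquad S=\tau^{-1}T^{-1}.\tag{8}$$

Take $\hat K_i$ as in Definition 1. There is an orthonormal basis $q_1,\dots,q_n$ such that

$$\hat A_i^{\rm cl}q_k=\hat\lambda_{ik}q_k+\sum_{l<k}b_{ilk}q_l,\qquad\hat\lambda_{ik}\in\mathbb D_\gamma,\tag{9}$$

and $\sum_l|b_{ilk}|^2\le L^2$. Put $a_k=\|T^{-1}q_k\|$ and $s_k=(a_1^2+\dots+a_k^2)^{1/2}$. Thus $s_0=0$ and $s_n=\|T^{-1}\|_F$.

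Fix $k$. Choose $\lambda_i\in\Lambda_h$ within $h$ of $\hat\lambda_{ik}$, and consider the candidate $(q_k,\{\lambda_i\},\{\hat K_iq_k\})$. Its residuals are

$$r_i=(\hat\lambda_{ik}-\lambda_i)q_k+\sum_{l<k}b_{ilk}q_l+\big[(A_i-\hat A_i)+(B_i-\hat B_i)\hat K_i\big]q_k.$$

The matrix in brackets has norm at most $L\sigma$. By the Cauchy–Schwarz inequality,

$$\|T^{-1}r_i\|\le ha_k+Ls_{k-1}+L\sigma s_n.$$

The first two terms of (4) sum to at most $2$. Since $2\sqrt{nN}/\tau=c/(4\epsilon)$, inequality (8) gives

$$a_k\le2\sqrt{2n}+\frac c{4\epsilon}\big(ha_k+Ls_{k-1}+L\sigma s_n\big).$$

As $ch/(4\epsilon)=1/2$, it follows that

$$a_k\le\frac g2s_{k-1}+\beta,\qquad\beta:=4\sqrt{2n}+\frac{g\sigma}2s_n.$$

Hence $s_k\le s_{k-1}+a_k\le(1+g/2)s_{k-1}+\beta$. Since $s_1\le\beta$ and $2+g/2\le g$, induction gives $s_k\le g^{k-1}\beta$. Taking $k=n$ and using $g^n\sigma=1$,

$$s_n\le4\sqrt{2n}\,g^{n-1}+\tfrac12s_n.$$

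The claim follows because $8\sqrt2<12$. ∎

If a seed $\sigma e_k$ were a column of $T$, then $\|T^{-1}e_k\|=g^n$. This contradicts Claim 1, since $g>12\sqrt n$. So the algorithm succeeds.

By (4), $\|T\|_F\le\sqrt n$ and $\|Y_i\|_F\le\sqrt{nN}\,R$. With Claim 1, this gives the bound on $K_i=Y_iT^{-1}$. Finally, replacing $\mathcal Z$ by $\mathcal Z'$ adds to $E_i$ the matrix

$$T^{-1}\big[(A_i'-A_i)T+(B_i'-B_i)Y_i\big].$$

Its Frobenius norm is at most

$$12\sqrt n\,g^{n-1}\sqrt{nN}\,(1+R)\delta^\star=\frac{12n\sqrt N\,L}{g}=\frac{3\epsilon}{8n}<\frac\epsilon2.$$

Together with part i), this proves (6) for $\mathcal Z'$. ∎

### A.2 Proof of Proposition 1

The constructions use only $T$, $K_i$ and $D_i$. We may therefore let $(A_i,B_i)$ stand for any real data that satisfy (6).

i) Put $\rho=1-\gamma+\epsilon$. The bound in Lemma 3 i) is equivalent to

$$\begin{bmatrix}\rho P&(A_iP+B_iK_iP)^*\\A_iP+B_iK_iP&\rho P\end{bmatrix}\succeq0.$$

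Taking real parts preserves positive semidefiniteness, and $\Re P$ is positive definite. The result is the same inequality for $\Re P$ and the stated real gains.

ii) Put $\omega=\sqrt\epsilon$, and write column $k$ of $T$ as $v_k=x_k+jy_k$ with $x_k,y_k$ real. Multiplying the columns by scalars of modulus one preserves (6).

A *selection* consists of a choice of these phases and of $n$ of the $2n$ vectors $x_k,y_k$, which form the columns of a real matrix $X$. Call $k$ *paired* if both $x_k$ and $y_k$ are selected, and *single* if exactly one is. For single $k$ we may assume, by a phase change, that $x_k$ is selected. The *weight* of a selection with $p$ paired indices is $\omega^{-p}|\det X|$.

Replace the columns of $T$ one at a time by their real or imaginary parts, each time keeping at least half of the modulus of the determinant. This gives a selection of weight at least $(\sigma/2)^n$. No weight exceeds $\omega^{-n/2}$. Now exchange one vector, or change one phase, as long as this multiplies the weight by more than $\sqrt{1+\epsilon}$. The process stops within the stated number of moves.

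For the final selection, Cramer's rule gives the following bounds on coordinates in the basis $X$.

- An unselected vector has coordinates of modulus at most $2/\omega$ on paired columns and at most $2$ on single columns. Indeed, removing a paired column lowers $p$ by at most one, and removing a single column does not lower it.
- For single $k$, the vector $y_k$ has coordinates of modulus at most $2$ on paired columns and at most $2\omega$ on the other single columns, because inserting it creates a pair.
- For single $k$, the coordinate $\kappa$ of $y_k$ on $x_k$ satisfies $|\kappa|\le\omega$, because a phase change can multiply $|\det X|$ by $\sqrt{1+\kappa^2}$.

Let $\tilde X$ be $X$ with its single columns multiplied by $\omega$. In the basis $\tilde X$, all coordinates of all $x_k$ and $y_k$ have modulus at most $2/\omega$. Thus $\|\tilde X^{-1}T\|\le2\sqrt2\,n/\omega$. For single $k$, all coordinates of $\omega y_k$ in this basis have modulus at most $2\omega$.

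Define real gains on the selected vectors by $\tilde K_ix_k=\Re(K_iv_k)$ and $\tilde K_iy_k=\Im(K_iv_k)$. Write $(D_i)_{kk}=a+jb$. For the selected vectors, the real and imaginary parts of (6) give

$$(A_i+B_i\tilde K_i)x_k=ax_k-by_k+\Re(TE_ie_k),$$

$$(A_i+B_i\tilde K_i)y_k=bx_k+ay_k+\Im(TE_ie_k).$$

Let $G_i$ be block diagonal, with block $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ for each paired index and block $a$ for each single index. Since $|b|\le1$,

$$\|\tilde X^{-1}(A_i+B_i\tilde K_i)\tilde X-G_i\|_F\le\|\tilde X^{-1}TE_i\|_F+2n\omega\le(2\sqrt2+2)n\sqrt\epsilon\le5n\sqrt\epsilon.$$

One unitary matrix diagonalises all the $G_i$, and their eigenvalues $a\pm jb$ and $a$ lie in $\mathbb D_\gamma$. Multiplying $\tilde X$ on the right by this matrix gives the certificate. ∎

### A.3 Proof of Theorem 2

Each call either appends an independent column or ends a round, so there are at most $2n$ calls.

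Let $\hat r_i$ denote the residuals (3) formed with $\hat{\mathcal Z}$. Put $\mathcal V_0=\{0\}$. Call a candidate *exact of level $\ell$* if $\lambda_i\in\mathbb D_\gamma$ and $\hat r_i\in\mathcal V_{\ell-1}$ for all $i$. Let $\mathcal V_\ell$ be the span of the vectors of these candidates. By induction, $\mathcal V_{\ell-1}\subset\mathcal V_\ell$, and the vectors $q_1,\dots,q_\ell$ in (9) belong to $\mathcal V_\ell$. Hence $\mathcal V_n=\mathbb C^n$.

For each $\ell\ge1$, fix exact candidates of level $\ell$ whose vectors form a basis of $\mathcal V_\ell$. Scale them so that the first two terms of (4) sum to at most $1/2$. Let $V_\ell$ have these vectors as columns, and define

$$\theta^\star=n^{-1/2}\min_{1\le\ell\le n}\ \min_{\|z\|=1}\|V_\ell z\|>0.$$

Fix $0<\theta<\theta^\star$. Consider any sequence of runs with $\mu\to0$ and $d(\mathcal Z,\hat{\mathcal Z})\le\mu$. All returned candidates lie in one compact set. After passing to a subsequence, the number of calls in each round is constant and all returned candidates converge.

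Let $T_\ell$ and $\Pi_\ell$ be the values of $T$ and $\Pi$ after round $\ell$, and let $\hat T_\ell$ be the limit of $T_\ell$. Each column is at distance more than $\theta$ from the span of the earlier ones. So $\hat T_\ell$ has independent columns, and $\Pi_\ell$ converges to the orthogonal projector onto $(\operatorname{Im}\hat T_\ell)^\perp$.

**Claim 2.** For $\ell=0,\dots,n$:

(a) $\operatorname{Im}\hat T_\ell=\mathcal V_\ell$;

(b) $\eta_\ell\to0$;

(c) $\|\Pi_\ell y\|=O(\eta_\ell)$ for each fixed $y\in\mathcal V_\ell$.

*Proof.* The case $\ell=0$ is trivial. Assume the claim for $\ell-1$ and put $\zeta=\mu+\eta_{\ell-1}$, so that $\zeta\to0$. Candidates returned in round $\ell$ satisfy $\|\Pi_{\ell-1}r_i\|\le\sqrt\zeta$. By (a) for $\ell-1$, their limits are exact of level $\ell$. Hence $\operatorname{Im}\hat T_\ell\subset\mathcal V_\ell$.

For the fixed candidates that define $V_\ell$, we have $r_i=\hat r_i+O(\mu)$ with $\hat r_i\in\mathcal V_{\ell-1}$. By (c) for $\ell-1$, $\|Sr_i\|=O(\sqrt\zeta)$. These candidates are therefore eventually feasible in round $\ell$. Maximality in the last call of the round gives

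$$\|\Pi_\ell y\|\le\eta_\ell\le\theta\quad\text{for every column $y$ of $V_\ell$}.$$

This proves (c). If (a) failed, some unit vector $z$ would make $V_\ell z$ orthogonal to $\operatorname{Im}\hat T_\ell$. Then

$$\sqrt n\,\theta^\star\le\|V_\ell z\|=\lim\|\Pi_\ell V_\ell z\|\le\sqrt n\,\theta,$$

a contradiction. Finally, the vector returned by the last call converges to a point of $\mathcal V_\ell=\operatorname{Im}\hat T_\ell$, which proves (b). ∎

By (a), $\hat T_n$ is invertible. Along the subsequence, the algorithm therefore succeeds and its gains converge to some $\hat K_i$. A column $\hat v$ of $\hat T_n$ that was added in round $\ell$ satisfies

$$(\hat A_i+\hat B_i\hat K_i-\hat\lambda_iI)\hat v\in\mathcal V_{\ell-1}=\operatorname{Im}\hat T_{\ell-1},\qquad\hat\lambda_i\in\mathbb D_\gamma.$$

So $\hat T_n$ triangularises all the $\hat A_i^{\rm cl}$, and the $\hat K_i$ are $\gamma$-compatible. By Lemma 1, the $\hat A_i^{\rm cl}$ admit a CQLF. Its strict inequalities eventually hold for the $A_i^{\rm cl}$ too.

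The original sequence of runs was arbitrary. Hence, for all small $\mu$, every run succeeds and satisfies ii). Moreover, let $\phi(\mu)$ be the supremum, over all admissible data and runs, of the distance from the returned gains to the closed set of $\gamma$-compatible gains. Then $\phi(\mu)\to0$ as $\mu\to0$.

A run has a bounded number of steps, each described by a first-order formula over the reals. By the Tarski–Seidenberg theorem [14], $\phi$ is semialgebraic, and hence piecewise continuous. With $\phi(0)=0$, it is continuous on some interval $[0,\mu_0]$. The Łojasiewicz inequality gives $\phi(\mu)\le C\mu^\alpha$, and we may take $\alpha\le1$.

The returned gains are uniformly bounded, because $T$ and $Y_i$ are bounded and $|\det T|\ge\theta^n$. The estimate

$$\|A_i^{\rm cl}-\hat A_i^{\rm cl}\|\le\mu(1+\|K_i\|)+\|\hat B_i\|\,\|K_i-\hat K_i\|$$

now gives i), after enlarging $C$. ∎

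## References

[1] J. Daafouz, P. Riedinger and C. Iung, "Stability analysis and control synthesis for switched systems: a switched Lyapunov function approach," *IEEE Trans. Automatic Control*, vol. 47, no. 11, pp. 1883–1887, 2002.

[2] Y. Mori, T. Mori and Y. Kuroe, "A solution to the common Lyapunov function problem for continuous-time systems," in *Proc. 36th IEEE Conf. on Decision and Control*, 1997, pp. 3530–3531.

[3] D. Liberzon, J. P. Hespanha and A. S. Morse, "Stability of switched systems: a Lie-algebraic condition," *Systems & Control Letters*, vol. 37, pp. 117–122, 1999.

[4] H. Haimovich, J. H. Braslavsky and F. E. Felicioni, "Feedback stabilization of switching discrete-time systems via Lie-algebraic techniques," *IEEE Trans. Automatic Control*, vol. 56, no. 5, pp. 1129–1135, 2011.

[5] H. Haimovich and J. H. Braslavsky, "Feedback stabilisation of switched systems via iterative approximate eigenvector assignment," in *Proc. 49th IEEE Conf. on Decision and Control*, 2010, pp. 1269–1274. Extended version, whose numbering we follow: arXiv:1009.2032.

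[6] H. Haimovich and J. H. Braslavsky, "Sufficient conditions for generic feedback stabilizability of switching systems via Lie-algebraic solvability," *IEEE Trans. Automatic Control*, vol. 58, 2013. See also arXiv:1109.3070.

[7] H. Haimovich, "Simultaneous triangularization of switching linear systems: arbitrary eigenvalue assignment and genericity," *IEEE Trans. Automatic Control*, vol. 61, no. 9, pp. 2572–2578, 2016.

[8] A. A. Agrachev, Y. Baryshnikov and D. Liberzon, "On robust Lie-algebraic stability conditions for switched linear systems," *Systems & Control Letters*, vol. 61, no. 2, pp. 347–353, 2012.

[9] M. C. Honecker, H. Gernandt, K. Wulff, C. Trunk and J. Reger, "Feedback rectifiable pairs and stabilization of switched linear systems," arXiv:2308.10591, 2023.

[10] H. Gernandt, P. Schmitz, M. C. Honecker and K. Worthmann, "Data informativity for robust feedback rectification of switched linear systems," arXiv:2611.27278, 2026.

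[11] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, no. 1, pp. 97–114, 2008.

[12] F. Picchiotti, T. Alves Lima and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[13] P. Businger and G. H. Golub, "Linear least squares solutions by Householder transformations," *Numerische Mathematik*, vol. 7, pp. 269–276, 1965.

[14] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
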